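# Time-optimal state transfer for a qubit in an arbitrary Markovian environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fastest transfer between two states of a qubit that obeys a time-independent GKSL equation and is driven by one unbounded coherent control. The minimal time is the least time in which the target can be approached with arbitrary accuracy. For zero-temperature amplitude damping, Lokutsievskiy, Pechen and Zelikin showed that two impulses and one analytic stage are optimal. We treat every GKSL generator and every control Hamiltonian. Whenever the minimal time is finite, it is attained by finitely many impulses, analytic stages and decoupling stages, the latter being infinitely fast pulse trains or spin locking. On an open set of generators, some transfers require decoupling. For the Bloch equations with a transverse drive, nonzero transition frequency and nonzero equilibrium polarization, three impulses and no decoupling suffice, and we find exactly for which relaxation rates the third impulse is needed. Finiteness is special to qubits: for every $N\ge3$ we construct an $N$-level transfer whose only optimal control is an infinite sequence of $\pi$-pulses.

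## 1. Introduction

How fast a quantum system can be brought to a prescribed state, and what the fastest control looks like, are basic questions in qubit initialization and magnetic resonance. The second question matters in practice because optimal controls can switch infinitely often [15], also in quantum problems [16].

For a closed qubit with unbounded driving the problem was solved in [4]. Dissipative qubits with bounded controls were studied in [5, 6, 9, 10]. For the resonantly driven Bloch equations the motion is planar, and purity is lost fastest on the so-called magic plane [6, 7, 8]. If all rotations of the Bloch ball are instantaneous, the problem becomes one-dimensional, and Malvetti [11] solved it for every dissipator. Two unbounded controls with noncommuting Hamiltonians already generate all rotations. The remaining case for a qubit with unbounded driving is therefore a single control,

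$$\dot\rho=-\mathrm i[H_0+u(t)V,\rho]+\mathcal L(\rho),\qquad u(t)\in\mathbb R. \tag{1}$$

Here $\mathcal L$ is a time-independent Gorini–Kossakowski–Sudarshan–Lindblad (GKSL) dissipator, and $V$ is not a multiple of the identity. We define the minimal time by

$$T_*=\lim_{\varepsilon\to+0}\inf\{T:\ \text{some }u\in L_1(0,T)\text{ steers }\rho^0\text{ into the }\varepsilon\text{-neighborhood of }\rho^1\}.$$

Lokutsievskiy, Pechen and Zelikin [1] considered (1) for zero-temperature amplitude damping with a transverse drive. They proved that the optimal control is analytic apart from an impulse at each end. The reachable set of this model is described in [2, 3]. The proof in [1] rests on the convexity of a certain curve of velocities, which fails for other dissipators, for instance under strong dephasing.

In this work we determine the structure of optimal controls for every qubit system (1). The results are as follows.

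- If $T_*<\infty$, it is attained by finitely many impulses, analytic stages and decoupling stages. Decoupling can occur only on the control axis and on at most two other straight lines in the Bloch ball (Theorem 1).
- For the Bloch equations with a transverse drive, transition frequency $\omega>0$ and equilibrium polarization $r_e>0$, three impulses and no decoupling suffice. Two impulses suffice for all transfers if and only if $T_1/T_2\le1+r_e/2$ (Theorem 2).
- On an open set of generators, some minimal times are attained only by an infinitely fast pulse train (Theorem 3).
- For every number of levels $N\ge3$ there is a transfer that requires infinitely many impulses (Theorem 4).

For a general generator we prove finiteness for each pair of states, but no uniform bound on the number of stages.

We use the reduction to a planar problem from [1, 2]. For analytic planar systems whose velocity sets are segments, finiteness is a theorem of Sussmann [12]. It does not apply here, because our convexified velocity sets are in general two-dimensional, with flat faces that appear and disappear along the motion. Most of the work consists in excluding an accumulation of switchings at these degenerations.

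## 2. Controlled qubit in a Markovian environment

We may take $V=\sigma_x/2$. Write the Bloch vector as $(x,w)$ with $w\in\mathbb R^2$, and let $w^\perp$ be $w$ rotated by $\pi/2$. After adding a constant to $u$ and rotating the $w$-plane, (1) becomes

$$\dot x=A(x)+\alpha\cdot w,\qquad \dot w=g(x)+Dw+uw^\perp, \tag{2}$$

where $A(x)=ax+a_0$, $g(x)=b+x\beta$, $D=\operatorname{diag}(d_1,d_2)$ and $\alpha,\beta,b\in\mathbb R^2$. Put

$$\delta=|d_1-d_2|,\qquad \Delta(x)=\det(\alpha,g(x)).$$

**Remark 1.** Complete positivity enters the proof of Theorem 1 only through the following fact: *if $a=0$ or $D=0$, then $\delta=0$ and $\Delta\equiv0$.* Indeed, the relaxation matrix is a positive multiple of $(\operatorname{tr}C)\mathbb I-\operatorname{Re}C$, where $C\ge0$ is the Kossakowski matrix [17]. In either case only $C_{xx}$ can be nonzero. Then $D$ is scalar, $b=0$ and $\beta=-\alpha$.

An *impulse* is an instantaneous rotation of $w$. A *finite protocol* is a finite sequence of impulses and of stages of the following three types.

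- *Analytic stage.* Equation (2) holds on an open interval with analytic $u$, and the state has limits at both ends. The control may be unbounded near the ends.
- *Pulse train.* The coordinate $x$ and one component of $w$ are constant. The state alternates infinitely fast between two points that differ in the sign of the other component, with time fractions analytic in $t$.
- *Locking.* Here $w\equiv0$ and $\dot x=A(x)$. This is the limit of a large constant control.

The last two types are called *decoupling stages*.

## 3. Auxiliary planar problem and its extremals

Following [1, 2], put $w=R\xi$ with $\xi=(\cos\theta,\sin\theta)$, and regard $\xi$ as the control. For $z=(x,R)$ set

$$f(z,\xi)=\big(A(x)+R\,\alpha\cdot\xi,\ \ g(x)\cdot\xi+R\,\xi\cdot D\xi\big).$$

The auxiliary problem is

$$T\to\min,\qquad \dot z\in U(z):=\operatorname{conv}\{f(z,\xi):|\xi|=1\},\qquad z(0)=z^0,\quad z(T)=z^1, \tag{3}$$

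where $z^j=(x^j,|w^j|)$. Where $R>0$, a smooth $\xi(t)$ is produced by the control $u=\dot\theta-(g+Dw)\cdot\xi^\perp/R$. A pulse train corresponds to a convex combination of two velocities $f(z,\xi_\pm)$.

If $z^1$ is reachable, an optimal trajectory exists by Filippov's theorem [18], and it is injective. We allow $R$ to have either sign. Replacing $R$ by $|R|$ preserves admissibility, so we always take the optimal trajectory with $R\ge0$. If $g\equiv0$, then either $R\equiv0$, which is a locking stage, or $R$ never vanishes. When discussing zeros of $R$ we therefore assume $g\not\equiv0$.

The maximum principle gives a covector $\lambda=(p,q)\ne0$ such that

$$\dot p=-ap-q\,\beta\cdot\xi,\qquad \dot q=-p\,\alpha\cdot\xi-q\,\xi\cdot D\xi,\qquad \lambda\cdot\dot z=\max_\xi\lambda\cdot f(z,\xi)=h, \tag{4}$$

where $h=0$ or $h=1$. If there are several maximizers, expressions in $\xi$ or $w$ are averaged over them with the weights of the relaxed control.

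For $R>0$ put $k=q/R$ and $L=p\alpha+kg$. Then $w$ maximizes $L\cdot w+k\,w\cdot Dw$ on the circle $|w|=R$. The standard characterization of such maxima, together with (4), gives

$$L+2kDw=2\nu w,\qquad \nu\ge\max(kd_1,kd_2),\qquad \dot k=-2\nu. \tag{5}$$

The multiplier $\nu$ is continuous in $(L,k,R)$. By (5), $ke^{2d_1t}$ does not increase while $R>0$.

Call a time *regular* if $R>0$ and the inequality in (5) is strict, or if $R=0$ and $qg\ne0$. Call it *singular* otherwise. Near a regular time the maximizer is unique and nondegenerate, so $z$, $\lambda$ and $\xi$ are analytic. At a regular zero of $R$ we have $|\dot R|=|g|\neq0$. Hence every zero of $R$ in $(0,T)$ has $qg=0$.

**Remark 2.** Time reversal changes the signs of all coefficients in (2), and of $\lambda$ and $k$. It preserves optimality and the fact stated in Remark 1. We use it, and reflections of the coordinates, to fix signs.

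**Lemma 1.** *Let $\alpha\ne0$, and let $R>0$ on an open interval with end point $\tau$. Suppose that $R(\tau)=q(\tau)=0$ and $g(x(\tau))\ne0$. Then $k$ has a finite nonzero limit at $\tau$, $L\to0$, and $\Delta(x(\tau))=0$.*

*Proof.* We may assume that $\tau$ is the left end. By monotonicity, $k$ has a limit in $(-\infty,+\infty]$. If it is infinite, then $\xi\to g/|g|$, so $R\ge c(t-\tau)$. Since $q=O(t-\tau)$, the ratio $k$ is then bounded, a contradiction.

Thus the limit is finite. By (5), $\nu$ is integrable, and hence so is $|L|/R$. Since $R=O(t-\tau)$, the limit of $L$ is zero. The other claims follow from $p(\tau)\ne0$. ∎

## 4. Local structure of optimal trajectories in the auxiliary problem

We say that a trajectory is *tame at $\tau$* if its restriction to every sufficiently short interval with end point $\tau$ has the same ends and duration as the projection of some finite protocol.

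**Proposition 1.** *If $\alpha=0$ or $h=0$, an optimal trajectory is tame at every time, and no pulse trains are needed.*

The proof is given in Appendix A.

From now on in this section, $\alpha\ne0$ and $h=1$. At a singular time with $R>0$ we have $k\neq0$. By Remark 2 we may assume $k>0$, and we number the axes so that $d_1\ge d_2$. Put

$$n=\tfrac12R^2,\quad \psi=p/k,\quad m=\psi\alpha+g,\quad \eta=\nu/k-d_1\ge0,\quad H=1/k,\quad \bar a=2d_1-a.$$

Then (4) and (5) become

$$m_1=2\eta w_1,\qquad m_2=2(\eta+\delta)w_2,\qquad H=\psi\dot x+\dot n,\qquad \dot H=2(d_1+\eta)H, \tag{6}$$

$$\dot x=A+\alpha\cdot w,\qquad \dot\psi=(\bar a+2\eta)\psi-\beta\cdot w,\qquad \dot n=2d_1n+g\cdot w-\delta w_2^2. \tag{7}$$

The singular times are those with $\eta=0$.

If $\delta>0$, put $l=m_2/(2\delta)$. If $\delta=0$ and $\Delta\equiv0$, choose the axes so that $\alpha_2=0$. Then $m_2\equiv0$, and we put $l=0$. In both cases let $S=R^2-l^2$. By (6), a time is singular exactly when $m_1=0$ and $S\ge0$. Moreover,

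$$\delta(w_2-l)=-\eta w_2;\qquad S\le w_1^2\le S+O(\eta)\ \text{ if }\eta>0;\qquad \eta=\delta\,\frac{|l|-R}{R}\ \text{ if }m_1=0,\ S<0. \tag{8}$$

Suppose also that $(\alpha_1,\beta_1)\ne0$. Put $\mu=m_1$ and

$$y=\frac{x}{\alpha_1},\quad I=n-\int\frac{g_1}{\alpha_1}\,dx\quad\text{if }\alpha_1\ne0;\qquad\quad y=-\frac{\psi}{\beta_1},\quad I=n-y\mu\quad\text{if }\alpha_1=0.$$

In both cases $dn+\psi\,dx=dI+\mu\,dy$. The functions $x,\psi,l$ are affine in $(y,\mu)$, and $n=I+J(y,\mu)$ with $\deg J\le2$. We have

$$H=2d_1I+P(y,\mu)+\mu w_1-\delta(w_2-l)^2,\qquad P=\psi A+2d_1J+\delta l^2. \tag{9}$$

The polynomial $P$ has degree at most two. Put $Q(y)=P(y,0)$ and $\kappa=Q''$.

Equations (7) are the contact Hamiltonian equations of $H+\eta(2n-|w|^2)$, with $w$ and $\eta$ frozen, for the form $dn+\psi\,dx$. In the new coordinates they therefore read

$$\dot y=P_\mu+w_1+O(\eta),\qquad \dot\mu=-Q'(y)+c_0\mu+\eta B,\qquad \dot I=H-\mu\dot y, \tag{10}$$

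where $c_0$ is a constant and $B=2(w_2l_y-J_y+\mu)$. In particular $\mu\in C^1$.

If $\kappa\ne0$, let $y_*$ be the critical point of $Q$ and put $w_*=-P_\mu(y_*,0)$. The *stationary arc* $y=y_*$, $\mu=0$ has constant $x$, constant $l$ and mean value $w_1=w_*$. Where $S>w_*^2$, it is a pulse train between the points $w=(\pm\sqrt S,l)$. If $\delta=0$, the same motion is produced by the analytic stage $w=(w_*,\sqrt{R^2-w_*^2})$.

If $\alpha_1\ne0$, then $y$ and $I$ are functions of the state and $J_y=g_1$. With $l_0=l(y,0)$, formula (9) at $\mu=0$ shows that *every* admissible trajectory satisfies

$$\dot I=2d_1I+Q(y)-\delta(w_2-l_0)^2. \tag{11}$$

When $Q$ is constant, optimal trajectories need not be unique, and we have to select one. In this case put $S_0=R^2-l_0^2$, and call a curve in $\{S_0\ge0\}$ *free* if

$$\dot I=2d_1I+Q>0,\qquad |\dot y-P_\mu(y,0)|\le\sqrt{S_0}.$$

Free curves are admissible in (3), with $w_2=l_0$.

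**Lemma 2.** *Among the free curves with given ends there is one with pointwise largest $y(t)$. On each interval where $S_0>0$, it has $w=(\sqrt{S_0},l_0)$ up to some time and $w=(-\sqrt{S_0},l_0)$ afterwards. Every free curve is tame at every time, with no pulse trains.*

*Proof.* All these curves have the same $I(t)$. The family of functions $y(t)$ is compact and closed under maxima, so it has a largest element. Where $S_0>0$ the bounds on $\dot y$ are Lipschitz. Between two close times the largest curve therefore uses the upper bound and then the lower one. This proves the second claim.

The set $S_0=0$ is the graph of a polynomial $I(y)$. On it the velocity is unique, and $\dot S_0$ is a polynomial in $y$ that vanishes at every interior contact of a free curve. If this polynomial is nonzero, the largest curve has finitely many contacts, since $I$ increases.

Otherwise, near a contact point $z(\tau)$ the graph is itself a free curve $\Gamma$, with $w=(0,l_0)$. On $[\tau,\tau+\varepsilon]$, follow $\Gamma$ until the last time at which some free curve with the given ends meets it, and continue by the largest curve. The interval $[\tau-\varepsilon,\tau]$ is treated symmetrically. ∎

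**Proposition 2.** *If $\alpha\ne0$ and $h=1$, an optimal trajectory is tame at every time with $R>0$. The only pulse trains needed are stationary arcs with $\delta>0$.*

**Proposition 3.** *If $\alpha\ne0$ and $h=1$, an optimal trajectory is tame at every time with $R=0$, and no pulse trains are needed there.*

The proofs are given in Appendices B and C.

## 5. Reconstruction of an optimal protocol for the qubit

**Theorem 1.** *For every qubit system (1) and every pair of states with $T_*<\infty$, there is a finite protocol of duration $T_*$ that steers $\rho^0$ exactly to $\rho^1$. It contains locking only if $\Delta\equiv0$. It contains pulse trains only if $\delta>0$, and they lie on at most two straight lines determined by the generator and $V$.*

*Proof.* Every trajectory with $u\in L_1$ projects to a solution of the inclusion in (3). By compactness, (3) has an optimal trajectory of duration $T\le T_*$.

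By Propositions 1–3 this trajectory is tame at every time. By Cousin's covering lemma, $[0,T]$ splits into finitely many intervals on each of which it can be replaced by a finite protocol. We join these protocols to each other, and to $\rho^0$ and $\rho^1$, by impulses. There is at most one stationary line for each sign of $k$.

Every finite protocol is a limit of trajectories with $u\in L_1$. Impulses are approximated by short pulses, analytic stages by their restrictions to compact subintervals, pulse trains by fast alternation, and locking by a large constant control. The flow of (2) is Lipschitz uniformly in $u$, so the total error tends to zero. Hence $T_*=T$.

Finally, suppose that $\Delta\not\equiv0$ and a locking stage occurs. At one of its points $A\Delta\ne0$. Choose $\xi_\pm$ there with $\pm g\cdot\xi_\pm>0$ and $A\,\alpha\cdot\xi_\pm>0$. Leaving the axis with $\xi_+$ and returning with $\xi_-$ moves $x$ strictly faster, which contradicts optimality. ∎

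## 6. Number of impulses for the Bloch equations

Consider

$$\dot r_x=-\gamma_2r_x-\omega r_y,\qquad \dot r_y=\omega r_x-\gamma_2r_y-ur_z,\qquad \dot r_z=\gamma_1(r_e-r_z)+ur_y, \tag{12}$$

where $\omega>0$, $\gamma_j=1/T_j$, $\gamma_2\ge\gamma_1/2>0$ and $0<r_e\le1$. The model of [1] has $\gamma_2=\gamma_1/2$ and $r_e=1$. For $\gamma_1\ne\gamma_2$ put $r_m=\gamma_1r_e/(2(\gamma_1-\gamma_2))$, the height of the magic plane. Then $I=|\mathbf r|^2/2$ satisfies

$$\dot I=-2\gamma_2I+(\gamma_2-\gamma_1)\big[(r_z-r_m)^2-r_m^2\big]. \tag{13}$$

**Theorem 2.** *For system (12), every finite minimal time is attained by a finite protocol with no decoupling and at most one impulse besides those at the two ends. If $\gamma_2\le\gamma_1(1+r_e/2)$, no interior impulse is needed.*

*If $\gamma_2>\gamma_1(1+r_e/2)$ and $|r_m|<\varrho_1<\varrho_0\le1$, then the transfer from $(0,0,\varrho_0)$ to $(0,0,\varrho_1)$ has*

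$$T_*=\frac1{2\gamma_2}\ln\frac{\varrho_0^2+K}{\varrho_1^2+K},\qquad K=\Big(1-\frac{\gamma_1}{\gamma_2}\Big)r_m^2,$$

*and every optimal finite protocol for it without decoupling has at least three impulses.*

The threshold is the known condition for the magic plane to meet the open Bloch ball, and this value of $T_*$ is known at resonance [6, 7, 8]. The new content is the number of impulses for $\omega>0$.

*Proof.* Take the protocol of Theorem 1 and a covector for it. Here $\Delta=-\omega\gamma_1r_e\ne0$. Hence there is no locking, and $R>0$ on $(0,T)$ by Lemma 1.

Let $\Sigma\subset(0,T)$ be the set of times with more than one maximizer. Outside $\Sigma$ the direction $\xi$ is continuous. We have $L=(\omega(kx-p),\,k\gamma_1r_e)$. By (5), on $\Sigma$

$$k(\gamma_1-\gamma_2)>0,\qquad p=kx,\qquad r_z=r_m,\qquad S=R^2-r_m^2>0.$$

It follows that $h=k\dot I$ on $\Sigma$, where

$$\dot I=-\gamma_2(x^2+S)-\gamma_1r_m(r_m-r_e).$$

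This is negative, because $r_m<0$ or $r_m\ge r_e$. So $\Sigma\ne\emptyset$ requires $h=1$, $k<0$, $\gamma_2>\gamma_1$ and $|r_m|<1$. The last two conditions say that $\gamma_2>\gamma_1(1+r_e/2)$.

Assume this inequality. After time reversal we are in the setting of Section 4, and $Q$ is constant by (13). Where $S>0$ we have $\eta=O(\mu)$. Thus (10) and Gronwall's inequality show that $\Sigma$ is open, and the trajectory is free on it. In the original time, every free curve satisfies

$$\dot S=-2\gamma_1r_m(r_m-r_e)+O(\sqrt S).$$

The constant term is negative, so $S$ can vanish only at the final point of a free curve.

A left end point $t_0>0$ of a component of $\Sigma$ would therefore have $S(t_0)>0$ and belong to $\Sigma$. Hence $\Sigma$ is empty or equals $(0,t_1)$. Replace the motion on $[0,t_1]$ by the largest free curve, which has at most one interior impulse by Lemma 2. If $t_1<T$, then $S(t_1)=0$, and no impulse occurs at $t_1$.

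For the stated transfer, (13) gives the lower bound on the time, with equality only if $r_z\equiv r_m$. The pulse train with $r_x\equiv0$ attains it. An optimal protocol thus needs impulses at both ends, and along it $r_y^2=S>0$. Without decoupling or an interior impulse, $r_y$ would keep its sign. By (12), $r_x$ could then not return to zero. ∎

## 7. Necessity of decoupling

**Theorem 3.** *There is a nonempty open set of GKSL generators with the following property. For some pair of states, $T_*$ is attained by a pulse train, but by no solution of $\dot z=f(z,\xi(t))$ with measurable $\xi$. This set contains every system (12) with $\gamma_2>\gamma_1(1+r_e/2)$ to which dephasing about the control axis has been added at any rate $\varepsilon>0$.*

*Proof.* The dephasing adds $-\varepsilon(r_y^2+r_z^2)=-2\varepsilon I+\varepsilon x^2$ to (13). In reversed time we then have $\delta>0$, $\alpha_1\ne0$ and $\kappa<0$. The stationary line is $x=0$, $r_z=r_m$, and $w_*=0$. At its points with $|r_m|<|\mathbf r|<1$ we have $S_0>w_*^2$ and $2d_1I+Q(y_*)>0$. All these conditions persist for nearby generators.

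Take the ends of a short stationary arc. By (11), no trajectory changes $I$ from the first value to the second in less time. Equal time forces $y\equiv y_*$ and $w_2\equiv l_0$. Then $\dot y=0$ gives $w_1=w_*$, while $|w|=R$ would give $w_1^2=S_0>w_*^2$. ∎

## 8. Infinitely many impulses for three or more levels

The following construction builds Fuller's mechanism [15] into a GKSL equation.

**Theorem 4.** *For every $N\ge3$ there are an $N$-level system (1) and two states with $0<T_*<\infty$ for which the following holds. For every sequence of integrable controls whose durations tend to $T_*$ and whose final states tend to $\rho^1$, the functions $\exp(\mathrm i\int_0^tu)$ converge in measure to the same function. It takes the values $\pm1$ and has infinitely many jumps, which accumulate only at $T_*$.*

*Proof.* Let $V=|1\rangle\langle1|$, and let the drift be $\mathbb I/N-\rho+\varepsilon M(\rho)$. Here $M(\rho)$ is the Hermitian matrix whose only nonzero entries on or above the diagonal are

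$$M_{12}=\operatorname{tr}\rho,\qquad M_{13}=\rho_{12},\qquad M_{22}=-M_{33}=\operatorname{Re}(2\varepsilon\rho_{12}+\rho_{13}).$$

The depolarizing generator has a positive definite Kossakowski matrix, so the drift is of GKSL form for small $\varepsilon$ [17].

Put $\rho_{12}=\varepsilon z_1$, $\rho_{13}=\varepsilon^2z_2$ and $\rho_{22}-\rho_{33}=\varepsilon^3s$. The other coordinates of $\rho-\mathbb I/N$ stay zero if they start at zero, and

$$\dot z_1=1-(1+\mathrm iu)z_1,\qquad \dot z_2=z_1-(1+\mathrm iu)z_2,\qquad \dot s=-s+\operatorname{Re}(4z_1+2z_2).$$

Let $v=\exp(\mathrm i\int_0^tu)$, $Y=vz_2$ and $X=s-2|z_1|^2-2\operatorname{Re}(z_1\bar z_2)-|z_2|^2$. Differentiation gives

$$\ddot Y+2\dot Y+Y=v,\qquad \dot X=-X+|Y|^2. \tag{14}$$

Consider the problem of minimizing $\int_0^\infty e^t|Y|^2dt$ over complex $|v|\le1$, with small, real, nonzero initial data $(Y,\dot Y)$. Denote its value by $\mathcal V$. The minimizer exists and is unique by strict convexity. It is therefore real.

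Put $\varrho=|Y|^{1/2}+|\dot Y|$. For small $\varrho$, a cubic polynomial reaches the origin admissibly in time $O(\varrho)$, so $\mathcal V\le C\varrho^5$. Since $|\ddot Y|\le2$ near the origin, the next interval of length $c\varrho$ costs at least $c'\varrho^5$. Thus the value drops by a fixed factor in time $O(\mathcal V^{1/5})$. The minimizer consequently reaches the origin at a first finite time $t_*$ and stays there.

The first variation gives $v=-\operatorname{sgn}\Psi$ wherever $\Psi\ne0$, with

$$\Psi(t)=\int_t^{t_*}(\tau-t)Y(\tau)\,d\tau.$$

Since $\ddot\Psi=Y$, zeros of $\Psi$ can accumulate only where $Y=\dot Y=0$, hence not before $t_*$. Suppose that $v$ were constant just before $t_*$. Then $Y(t)=\int_t^{t_*}(\tau-t)e^{\tau-t}v\,d\tau$ would have the sign of $v$, and so would $\Psi$, a contradiction. So $v$ has infinitely many jumps.

Take the initial state with these data and $X=1$. Take the target with $z_1=z_2=0$ and $X=e^{-t_*}(1+\mathcal V)$. Both are density matrices for small $\varepsilon$. Every limit of trajectories solves (14) with a weak limit $|v|\le1$. If it reaches the target at time $T$, then

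$$e^{T-t_*}(1+\mathcal V)=1+\int_0^Te^t|Y|^2dt\ge1+\mathcal V.$$

Hence $T\ge t_*$, with equality only for the minimizer. The minimizer can be approximated by integrable controls, so $T_*=t_*$. Since $|v|=1$ for it, weak convergence implies convergence in measure. ∎

## Appendix A. Proof of Proposition 1

In the appendices we put $\tau=0$. A *side* is a sufficiently short punctured left or right neighborhood of $0$.

**Lemma 3.** *Let $Y$ be absolutely continuous on $[0,\varepsilon]$ and satisfy $Y'=\Phi(s,Y)$ almost everywhere, with $\Phi$ globally subanalytic. For any globally subanalytic cell decomposition of the plane into analytic cells, the graph of $Y$ lies in a single cell for small $s>0$.*

*Proof.* Let $\Gamma$ be a graph of the decomposition. By cell decomposition [19], for small $s>0$ the function $\Phi-\Gamma'$ has a constant sign, possibly zero, on some band just above $\Gamma$. The same holds just below. So $Y$ cannot leave $\Gamma$ and return to it. For small $s$ it therefore coincides with $\Gamma$ or avoids it. ∎

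Suppose that such a graph is traversed with a subanalytic feedback $\xi$. Choose the cells so that on each of them $\Phi$ and $\xi$ are analytic, and $R$ and the derivatives of $\xi_1,\xi_2$ along the motion have constant signs. On a side, $\xi$ is then analytic and has a limit. The motion is thus an analytic stage or locking.

**The case $\alpha=0$.** Here $x(t)$ is a fixed analytic function. Use the largest possible $\dot R$ up to some time and the smallest afterwards. By continuity, a suitable switching time gives the required $R(T)$. Apply Lemma 3 with $s=\pm t$, and replace $R$ by $|R|$.

**The case $\alpha\ne0$, $h=0$.** Now $\dot z=\chi(t)\lambda^\perp$. It suffices to show that $\chi$ does not change sign on a side.

Indeed, the trajectory is then a $C^1$ graph over a linear coordinate $s$ that increases along it. For almost every $s$, its slope is the extreme slope, on the side fixed by $\lambda$, among the vectors of $U(z)$ with positive $s$-component. By optimality, the velocity is the longest such vector. This vector is an extreme point of $U(z)$, so it equals $f(z,\xi(z))$ with semialgebraic $\xi$. Lemma 3 applies.

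*Suppose first that $\delta>0$ or $\Delta\not\equiv0$.* Call $z$ *flat* if $U(z)$ lies in a line through the origin. A flat point with $R=0$ has $g=0$ or $A=0$. A flat point with $R>0$ has $\delta=0$, $\Delta(x)=0$ and $d_1R^2|\alpha|^2=A\,\alpha\cdot g$. By Remark 1, the trajectory meets only finitely many flat points. So it is enough to show that $\chi$ keeps its sign near each nonflat point.

At such a point $\lambda\cdot f(z,\xi_0)<0$ for some $\xi_0$. Choose local coordinates $(s,Y)$ with $f(\cdot,\xi_0)=-\partial_Y$. Then $\lambda$ is a positive multiple of $(\zeta(t),1)$ with Lipschitz $\zeta$, and $\dot Y=-\zeta\dot s$. We claim that $s$ is injective on a short time interval, of length $\varepsilon$.

If $s(t_1)=s(t_2)$ with $t_1<t_2$, then $Y(t_2)-Y(t_1)=O((t_2-t_1)^2)$. This difference is positive, since otherwise $\xi_0$ would join the two points faster. Let $M>0$ be its maximum over all such pairs, attained at $(t_1,t_2)$.

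Whenever $s(t)=s(t')$, the Lipschitz continuity of $U$ and the inequality $\lambda(t')\cdot U(z(t'))\le0$ give

$$(\zeta(t')-\zeta(t))\,\dot s(t)\le CM.$$

On $(t_1,t_2)$, almost every level of $s$ has equal finite numbers of upward crossings $t$ and downward crossings $t'$. Pair them. The area formula yields

$$M=\int\sum\big(\zeta(t')-\zeta(t)\big)\,ds\le CM\int\sum\frac{ds}{\dot s(t)}\le CM\varepsilon.$$

This is impossible for small $\varepsilon$, which proves the claim.

*Suppose now that $\delta=0$ and $\Delta\equiv0$.* In axes with $\alpha_2=0$ we have $f=f_0+\xi_1f_1$. If $f_1(z(0))=0$, then $f_0(z(0))\ne0$, and $\chi$ keeps its sign. On an interval where $\lambda\cdot f_1\ne0$, the control is constant and the velocity does not vanish. So we may assume that $f_1(z(0))\neq0$ and that zeros of $\lambda\cdot f_1$ accumulate on the side.

Take analytic coordinates centered at $z(0)$ with $f_1=\partial_s$. Then $\dot Y=\Phi(s,Y)$, and $\Phi=0$ at these zeros because $h=0$. Between consecutive zeros $s$ is monotone. The function $|\Phi(s,0)|$ does not decrease as $s$ moves away from $0$, so on each such interval it is largest at an end, where it is $O(Y)$. Between time $0$ and a nearby zero we obtain $|\dot Y|\le C\max|Y|$. Hence $Y\equiv0$, and $s$ is monotone by injectivity. ∎

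## Appendix B. Proof of Proposition 2

We may assume that the time $0$ is singular, and we use the notation of Section 4. A side consisting of regular times is an analytic stage as soon as $w$ has a limit at $0$.

### B.1. The case $\delta=0$, $\Delta\not\equiv0$

Singularities of this kind were studied in [13, 14]. We give a direct argument that includes the borderline case.

Since $m(0)=0$, we have $\Delta(x(0))=0$, and so $\Delta'=\det(\alpha,\beta)\ne0$. Thus $m$ is an affine coordinate in the $(x,\psi)$-plane. By (7),

$$\dot m=\Delta'\,(w-\hat w)^\perp+O(|m|)$$

with a constant vector $\hat w$, and $\xi=m/|m|$ when $m\ne0$.

Put $\varrho^2=R^2+2\psi(0)(x-x(0))$. Then $\varrho=R+O(|m|)$ and $\dot\varrho\to\varrho_1=H(0)/R(0)>0$. The function $\Lambda=\varrho|m|-m\cdot\hat w$ satisfies

$$\dot\Lambda=\dot\varrho\,|m|+O\big(|m|\,|\varrho\xi-\hat w|\big).$$

If $R(0)>|\hat w|$, then $\Lambda\asymp|m|$, and Gronwall's inequality gives $m\equiv0$.

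If $R(0)<|\hat w|$, then $\hat w^\perp\cdot m$ is strictly monotone, so both sides are regular. Moreover, $|m|\dot\theta=\Delta'(R(0)-\xi\cdot\hat w)+o(1)$. The main term takes both signs on the circle and has two zeros. So $\xi$ crosses every other direction only finitely often, and it has one-sided limits.

If $R(0)=|\hat w|$, then $|m|\,|\varrho\xi-\hat w|^2=2\varrho\Lambda+O(t|m|)$. Hence, near $0$,

$$\big|\dot\Lambda-\varrho_1|m|\big|\le\tfrac14\varrho_1|m|+C|\Lambda|.$$

For $t>0$ we have $\Lambda\ge(\varrho_1+o(1))t|m|$, so $\dot\Lambda\le3\Lambda/(2t)$. Since $\Lambda=O(t^2)$, it follows that $m\equiv0$. For $t<0$, $m$ cannot vanish on an interval, because this would require $|\hat w|\le R=\varrho$. The same estimate then gives $\Lambda<0$. Thus $m\ne0$ and $\xi\to\hat w/|\hat w|$.

On a side where $m\equiv0$, the coordinate $x$ is constant, $g$ is parallel to $\alpha$, and $R>|\hat w|$. A point of the circle $|w|=R$ with $\alpha\cdot w=\alpha\cdot\hat w$ gives the same velocity. This is an analytic stage.

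### B.2. The case $(\alpha_1,\beta_1)\ne0$, with $\delta>0$ or $\Delta\equiv0$

On a regular side, (8) shows that $w$ tends to one of the points $(\pm\sqrt{S(0)},l(0))$. Also $\eta\le|\mu|/(2\sqrt S)$ wherever $S>0$, and $\dot I\to H(0)>0$. If $Q'(y(0))\ne0$, then $\dot\mu(0)\ne0$ and both sides are regular. Two possibilities remain.

**$Q$ is constant.** Then $\alpha_1\ne0$, since otherwise $\kappa=\alpha_2^2/(2\delta\beta_1^2)>0$. We show that each side is entirely regular or entirely singular. In the second case it is a free curve, and Lemma 2 applies.

If $S(0)>0$, Gronwall's inequality gives $\mu\equiv0$.

If $S(0)=0$ and $B(0)\ne0$, then $e^{-c_0t}\mu$ is monotone, strictly where $\eta>0$. So the singular times form an interval.

If $S(0)=B(0)=0$, then $S_y=-B=0$ at time $0$, and $S=(2H(0)+o(1))t$. The left side is regular. On the right side $\eta\le C|\mu|/\sqrt t$, and Gronwall's inequality gives $\mu\equiv0$.

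**$\kappa\ne0$ and $y(0)=y_*$.** Shift $y$ so that $y_*=0$. Then $y=O(t)$, $\mu=o(t)$, and

$$\dot y=w_1-w_*+O(|y|+|\mu|+\eta),\qquad \dot\mu=-\kappa y+c_0\mu+\eta B.$$

Put $S_*(t)=S|_{y=\mu=0,\,I=I(t)}=S(0)+(2H(0)+o(1))t$. We will use repeatedly that a $C^1$ function whose derivative has the same strict sign at all its zeros has at most one zero.

*(a) $w_*^2>S(0)$.* Then $|y|\ge c|t|$. If $S(0)>0$, then $\dot\mu=-\kappa y$ at zeros of $\mu$, so the sides are regular. If $S(0)=0$, then $S$ is differentiable at $0$. On a given side, either $S<0$, or by (8) we have $\eta=o(t)$ at zeros of $\mu$. In both cases the side is regular.

*(b) $w_*^2=S(0)$ and $t<0$.* If $w_*=0$, then $y=o(t)$, so $S<0$ and the side is regular. If, say, $w_*>0$, then $\dot y\le-c|t|+C|y|$, so $y>0$ on the side. At zeros of $\mu$ we have $\dot\mu=-\kappa y$, and the side is again regular.

*(c) $w_*^2<S(0)$, or $w_*^2=S(0)$ and $t>0$.* Put $v_\pm=\sqrt{S_*}\mp w_*$. Then $v_\pm\ge c|t|$ and $S=(1+o(1))S_*\ge c|t|$. Hence $\eta\le C|\mu|/\sqrt{|t|}$, and Gronwall's inequality gives $\mu=O(t^2)$. If $S(0)=0$, then also $v_\pm\asymp\sqrt t$ and $y,\eta=O(t^{3/2})$. In every case (8) gives, for $\pm\mu>0$,

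$$w_1-w_*=\pm(1+o(1))v_\pm+O(y),\qquad \dot y=\pm(1+o(1))v_\pm+O(y),\qquad \mu^2+\eta^2=o(|\mu|v_\pm). \tag{15}$$

Let $\kappa<0$. Suppose that $\pm\mu>0$ on $(t_1,t_2)$ and $\mu$ vanishes at the ends. Then $\pm y(t_1)\ge0\ge\pm y(t_2)$. This contradicts the inequality $\pm\dot y>-C|y|$ from (15). So the side is regular, or $\mu\equiv y\equiv0$ on it.

Let $\kappa>0$, and put $E=H-2d_1I-Q(0)$. By (9) and (15),

$$E=\tfrac12\kappa y^2+(1+o(1))|\mu|v_\pm+O(\mu y)\ \ge\ \tfrac14\kappa y^2+(1-o(1))|\mu|v_\pm .$$

By (6) and (10),

$$\dot E=2\eta H+2d_1\mu\dot y=(1+o(1))\frac{H(0)|\mu|}{\sqrt{S_*}}+O(E).$$

If $v_\pm(0)>0$, the first term is $O(E)$ where $\pm\mu>0$. If $v_\pm(0)=0$, then

$$v_\pm=\sqrt{S_*}-\sqrt{S(0)}\ge(1+o(1))H(0)\,t/\sqrt{S_*},$$

and the first term is at most $(1+o(1))E/t$ there.

Thus $|\dot E|\le CE$ when $w_*^2<S(0)$, and $\dot E\le3E/(2t)$ otherwise. Since $E=O(t^2)$, both inequalities give $E\equiv0$. Hence $\mu\equiv y\equiv0$, which is the stationary arc.

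### B.3. The case $\delta>0$, $\alpha_1=\beta_1=0$

Singular times require $b_1=0$. The sign of $\xi_1$ then does not affect the velocity, and we take $\xi_1\ge0$. Put $W=R-|l|$. The motion is analytic where $W>0$ and on intervals where $W\le0$. We must show that $W$ has a constant sign, possibly zero, on a side.

For use in Appendix C we also allow $R(0)=0$, provided that the time $0$ is singular and $R>0$, $k>0$, $l\ne0$ on the side. In that situation $pA=1$ at time $0$. If $R(0)>0$, we may assume $W(0)=0$. In both situations we may take $l>0$.

With $W_\pm=\max(\pm W,0)$, we have $\xi_2=1-W_+/R$ and $\eta=\delta W_-/R$. Hence

$$\dot R=g_2+d_2R-\frac{g_2W_+}{R}+O(W),\qquad \dot l=\bar al+\frac{\beta_2A-\bar ag_2}{2\delta}+(2\delta l-g_2)\frac{W_-}{R}.$$

At zeros of $W$ this gives

$$\dot W=\Omega(z):=g_2+(d_2-\bar a)R-\frac{\beta_2A-\bar ag_2}{2\delta}.$$

So we may assume $\Omega(z(0))=0$.

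If $R(0)>0$, then $\dot W=\Omega+O(W)$.

If $R(0)=0$, then $g_2(x(0))\ne0$, since otherwise $\Omega(z(0))=-\beta_2A/(2\delta)\ne0$. By Lemma 1, $l\to0$. The derivative of $\min(R,l)$ tends to $g_2(x(0))$, so $R\ge c|t|$ and $tg_2>0$. In the equation $\dot W=\Omega-(g_2+o(1))W/R$, the last term therefore decreases $|W|$ as $|t|$ grows.

In both situations $|W|\le C|t|M(t)$, where $M(t)$ is the maximum of $|\Omega(z)|$ between times $0$ and $t$. Let $\tilde z$ be the trajectory from $z(0)$ with $\xi\equiv(0,1)$. Since $\dot z=f(z,(0,1))+O(W/R)$, we get

$$\Omega(z(t))=\Omega(\tilde z(t))+O(|t|M(t)).$$

The function $\Omega(\tilde z(t))$ is analytic. If it vanishes identically, then $M\equiv0$ and $W\equiv0$. Otherwise $\Omega(z(t))$ has a constant strict sign on the side, and $W$ has at most one zero there. ∎

## Appendix C. Proof of Proposition 3

We may assume that the time $0$ is singular. Put $x_0=x(0)$. Then $p(0)A(x_0)=h=1$, so $x$ is strictly monotone and $|x-x_0|\asymp|t|$. On a side, $g\ne0$ and every nonzero polynomial in $x$ has a constant sign. At each zero of $R$ on the side we have $q=0$.

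### C.1. The case $\Delta\not\equiv0$

By Lemma 1, either $R\equiv0$ on the side, which is locking, or $R>0$ on it. If $R>0$ and the side is regular, it is an analytic stage, because $w\to0$. Suppose therefore that singular times accumulate at $0$.

At such times $|L/k|\le2\delta R$, so $|\Delta(x)|\le C\delta R$. This forces $\delta>0$, $\Delta(x_0)=0$ and $R\ge c|t|$ at those times. It follows that $g(x_0)\ne0$, since otherwise $R=O(t^2)$.

By Lemma 1 and Remark 2 we may assume that $k$ has a positive limit and $m\to0$. We have $\alpha_1\ne0$, since otherwise $m_1=-\Delta/\alpha_2$ would not vanish. As $g(x_0)$ is parallel to $\alpha$, after a reflection we may assume $g_1(x_0)>0$. In (10) we then have $B\to-2g_1(x_0)<0$.

If $Q'\ge0$ on the side, then $e^{-c_0t}\mu$ does not increase. The accumulation of singular times then forces $Q'\equiv0$ and $\eta\equiv0$. The trajectory is free, and Lemma 2 applies.

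It remains to exclude $Q'<0$. Put $W=R-|l_0|$, where $l_0=\Delta(x)/(2\delta\alpha_1)$. At a singular time, $\mu=0$, $\dot\mu>0$ and $W\ge0$. Take two consecutive singular times $t_1<t_2$. Let $s_1$ and $s_2$ be the first and last zeros of $\mu$ in $(t_1,t_2)$. There $\dot\mu\le0$, so $\eta>0$ and $W<0$. Thus $W$ becomes negative on $[t_1,s_1]$ while $\mu\ge0$, and it returns to zero on $[s_2,t_2]$ while $\mu\le0$.

Where $W\le0$, formula (11) shows that $\xi^0=(0,\operatorname{sgn}l_0)$ is the unique maximizer of $\dot I$. The actual velocity maximizes $\dot I+\mu\dot y$. The difference $(v_y,v_I)$ between the actual velocity and $f(z,\xi^0)$ therefore satisfies $\mu v_y\ge0$ and $|v_I|\le|\mu v_y|$, and it vanishes when $\mu=0$. Since $R\,dR=dI+g_1dy$, we obtain

$$\dot W=\Omega(z)+(g_1+o(1))\frac{v_y}{R},\qquad \Omega=dW\cdot f(z,\xi^0).$$

The function $\Omega$ is affine. So it has a constant sign, possibly zero, on the relevant ray of the line $W=0$ near $z(0)$.

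If $\Omega\ge0$ on this ray, then $\dot W\ge-C|W|$ wherever $W\le0$ and $\mu\ge0$. So $W$ cannot become negative on $[t_1,s_1]$. If $\Omega\le0$ on it, then $\dot W\le C|W|$ wherever $W\le0$ and $\mu\le0$. So $W$ cannot return to zero on $[s_2,t_2]$. Both cases are contradictory.

### C.2. The case $\Delta\equiv0$

Write $g=G(x)\alpha$ and put $\varphi=pR+qG$. Where $R>0$ and $k>0$, we have $m=\sigma\alpha$ with $\sigma=\psi+G$, and (7) gives

$$\dot\sigma=\bar a\sigma+F(x)+2\eta\psi,\qquad F=G'A-\bar aG. \tag{16}$$

We claim that the side contains no interval $[t_1,t_2]$ such that $\varphi$ vanishes at its ends but not inside.

Inside such an interval $R>0$. At both ends $p+kG\to0$, by Lemma 1 if $R$ vanishes there and directly otherwise. So the limits of $k$ at the ends have the same sign. By monotonicity of $ke^{2d_1t}$, $k$ has this sign throughout. By Remark 2 we may assume $k>0$ and $\sigma>0$. Then $\sigma\to0$ at both ends, $\alpha\cdot\xi\ge0$, and $\psi$ has the sign of $-G$.

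If $G>0$, then (16) and $\sigma(t_1)=0$ force $F>0$. Also $\dot R\ge-CR$, so $R(t_2)>0$. Hence $\eta(t_2)=0$ and $\dot\sigma(t_2)=F>0$, which is impossible.

If $G<0$, then (16) and $\sigma(t_2)=0$ force $F<0$. Also $\dot R\le CR$, so $R(t_1)>0$. Hence $\dot\sigma(t_1)=F<0$, which is again impossible.

The claim follows. On a side, therefore, either $\varphi\ne0$ or $\varphi\equiv0$.

Suppose that $\varphi\ne0$. Then $R>0$. By (5), $k$ has a constant sign near $0$, and we take it positive. If $\alpha_1\ne0$, then $m_1\ne0$, and the side is an analytic stage. If $\alpha_1=0$, then $g_1\equiv0$ and $l\neq0$, and B.3 applies.

Suppose that $\varphi\equiv0$. If $R\equiv0$, the side is a locking stage. Otherwise, where $R>0$ we have $k=-p/G$, which we take positive, and $\sigma=\eta=0$. So $F\equiv0$, which implies $G(x_0)\ne0$. Also $\alpha_1\ne0$, since otherwise $\dot R=d_1R$ and $R$ could not tend to zero. Thus $Q'=-\alpha_1F\equiv0$. The trajectory satisfies (11) with $\delta w_2=l_0=0$, and $\dot I\to-G(x_0)/p(0)>0$. It is a free curve, and Lemma 2 applies. ∎
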